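# On Identifiability and Tractability of Nonnegative Matrix Factorization: A Common Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinant minimization identifies a nonnegative matrix factorization when one factor is sufficiently scattered. However, the criterion is nonconvex and the condition is NP-hard to check. We resolve both difficulties in a semi-random model. An arbitrary nonnegative matrix with spread-out columns is multiplied entrywise by independent copies of a random variable $\xi\ge0$ with essential supremum one and an atom at zero. There is a sharp threshold at $\mathbb E\xi=1/2$. Above it, the criterion can fail even with exponentially many samples. Below it, $O(r\log r)$ effective samples make a rank-$r$ factor sufficiently scattered. With polynomially many samples, a single convex program of polynomial size then solves the criterion exactly. The fraction of zeros may be any positive constant.

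## 1. Introduction

In nonnegative matrix factorization (NMF), one observes $X=WH^\top\in\mathbb R^{M\times N}$ and seeks the factors $W\in\mathbb R^{M\times r}$ and $H\in\mathbb R_+^{N\times r}$. In source separation, hyperspectral unmixing and topic modeling, the factors have a physical or statistical meaning. They must therefore be determined by the data, and one must be able to compute them.

These two requirements are understood under very different assumptions. NMF is NP-hard in general [1], and polynomial-time guarantees mostly rest on separability [2] or related sparse structure [3]. Identifiability needs much less. Fu, Huang and Sidiropoulos [4] showed that a determinant criterion identifies both factors if $W$ has full column rank and $H$ is *sufficiently scattered*. They supported two further claims only empirically: that random factors with some zeros meet this condition, and that the nonconvex criterion can be solved.

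In this paper, we prove both claims for a model in which $H$ may be dense and strongly correlated. We determine the threshold up to which the criterion is guaranteed to identify the factors. We then give a convex relaxation that is exact all the way to this threshold. The relaxation is a sum-of-squares program whose degree does not grow with $r$.

## 2. Background

The criterion of [4] is
$$
\min_{W,H}\ \det(W^\top W)\quad\text{s.t.}\quad X=WH^\top,\quad H^\top\mathbf 1=\mathbf 1,\quad H\ge0. \tag{1}
$$
We write $\|\cdot\|$ for the Euclidean or spectral norm, and $a_{-k}$ for $a$ without its $k$th entry. We use the scattering condition of [4, 5] in its dual form.

**Definition 1 (Sufficiently scattered).** A matrix $H\ge0$ is sufficiently scattered if $Ha\ge0$ implies $\mathbf 1^\top a\ge\|a\|$, with equality only for nonnegative multiples of the coordinate vectors $e_k$.

Suppose that $W$ has full column rank, and that $H$ has unit column sums and is sufficiently scattered. Then the minimizers of (1) are exactly the column permutations of $(W,H)$ [4, Theorem 1].

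The condition is NP-hard to check [5]. The evidence that it typically holds is largely numerical [6, 7], and the probabilistic bound in [8] for an approximate version is exponential in $r$. Hu and Huang [9] obtained an $O(r\log r)$ bound for a different condition, which concerns signed i.i.d. Bernoulli–Gaussian factors.

On the computational side, the closest work is that of Lin et al. [10]. Under sufficient scattering and unit row sums, they recover the factors from a maximum-volume inscribed ellipsoid. This is a convex problem, but writing it down requires enumerating the facets of the convex hull of the data, and there can be exponentially many. The recent noise analysis in [11] also concerns a global minimizer of a nonconvex problem. Ge and Zou [3] give a polynomial-time algorithm beyond separability, but their generative analysis uses a sample size exponential in the number of nonzeros per row. Other methods need independence or moment conditions on the rows of $H$, as in independent component analysis and dictionary learning [12, 13], or a warm start [14].

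We study a model in the spirit of smoothed analysis [15]. Fix a random variable $\xi\in[0,1]$ with essential supremum $1$, and put
$$
q=\Pr(\xi=0)>0,\qquad \theta=\mathbb E\xi .
$$

**Definition 2 (Semi-random factor).** A matrix $V\in\mathbb R_+^{N\times r}$ without zero columns is *$n$-spread* if no entry exceeds $1/n$ times the sum of its column. Given such a $V$, draw independent copies $\xi_{ik}$ of $\xi$. The factor $H$ is the matrix $(V_{ik}\xi_{ik})$ with its columns scaled to sum to one.

The number $n\le N$ is an effective sample size. It is proportional to $N$ if the entries of each column of $V$ are comparable. Otherwise $V$ is arbitrary: its columns may be identical, and its rows may cluster in any way. The factor $W$ is any matrix of full column rank, and may depend on $H$.

For which $\xi$ does (1) identify the factors, whatever $V$ is? And when it does, can it be solved in polynomial time?

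## 3. Main Result

Throughout, $c$ and $C$ denote positive constants that depend only on the law of $\xi$. "With high probability" means with probability at least $1-1/r$, for all $r\ge C$.

**Theorem 1.**

*(a) If $\theta<1/2$ and $n\ge Cr\log r$, then for every $n$-spread $V$, with high probability $H$ is sufficiently scattered. Hence (1) identifies $(W,H)$.*

*(b) If $\theta>1/2$, $V=\mathbf 1\mathbf 1^\top$ and $r\le N\le e^{cr}$, then with high probability $(W,H)$ is not a minimizer of (1).*

Since $N\ge r$ is necessary, the bound in (a) is optimal up to the logarithm.

We next describe the convex program. Keep $r$ linearly independent rows of $X$. This makes $W$ square and multiplies the objective of (1) by a constant. Let $x_1,\dots,x_N$ be the columns of $X$, and let $\bar x$ be their sum. Criterion (1) asks for $r$ points of the polytope
$$
\mathcal P=\{a:\ X^\top a\ge0,\ \bar x^\top a=1\},
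$$
namely the columns of $W^{-\top}$, with the largest absolute determinant. Following the moment method [16], we replace the average over these points by a linear functional $L$. It acts on polynomials of degree at most $\ell$ on the hyperplane $\bar x^\top a=1$. The program is
$$
\begin{aligned}
\max_L\quad&\log\det L(aa^\top)\\
\text{s.t.}\quad&L(1)=1,\qquad L\Big(p(a)^2\prod_{t=1}^m x_{i_t}^\top a\Big)\ge0,
\end{aligned}\tag{2}
$$
where the inequality is imposed for all $m\ge0$, all indices $i_1,\dots,i_m$, and all polynomials $p$ with $m+2\deg p\le\ell$. Each choice of indices gives one linear matrix inequality. Thus (2) is a convex program of size $(Nr)^{O(\ell)}$.

Let $L_\natural$ denote the average over the columns of the true $W^{-\top}$.

**Theorem 2.** *Suppose that one of the following holds:*

*(a) $\theta<1/2$, $n\ge r^{C}$, and $\ell$ is a sufficiently large constant depending only on the law of $\xi$;*

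*(b) $q>1/2$, $n\ge Cr^2\log^4N$, and $\ell=3$.*

*Then for every $n$-spread $V$, with high probability every optimal solution of (2) agrees with $L_\natural$ on polynomials of degree at most three. The true factors, which solve (1), follow by an eigendecomposition. For rational $X$, they can be computed exactly in time polynomial in the bit length of $X$.*

By Theorem 1(b), the threshold in Theorem 2(a) cannot be raised. Thus, given polynomially many samples, the criterion is tractable throughout the range in which it is guaranteed to work, leaving aside the boundary $\theta=1/2$. Two examples illustrate the scope.

- **Random erasures.** Take any sufficiently spread nonnegative matrix and erase each entry with probability $q$. The threshold is $q=1/2$, and the cubic program is exact for every $q>1/2$. Its proof of exactness uses only $L(1)=1$ and the $N$ constraints $L\big((x_i^\top a)aa^\top\big)\succeq0$, each of size $r\times r$.
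- **Dense factors.** Let $\xi$ be uniform on $[0,1]$ and then set to zero with probability $q$. Then $\theta<1/2$ for every $q>0$. This covers the distribution used in the experiments of [4], where $q=0.35$. It also covers factors in which 99% of the entries are nonzero.

Table 1 compares the guarantees.

| Result | Assumption on $H$ | Computation |
|---|---|---|
| [2] | separable | polynomial time |
| [3] | subset-separable, with properly filled faces | polynomial time |
| [4, 11] | sufficiently scattered | nonconvex problem |
| [10] | sufficiently scattered, unit row sums | facet enumeration |
| Theorems 1 and 2 | semi-random, $\theta<1/2$ | one convex program, polynomial time |

*Table 1. Assumptions and computational guarantees.*

## 4. Proof of Theorem 1

Scale the columns of $V$ so that $\theta\sum_iV_{ik}=1$. Then $V_{ik}\le1/(\theta n)$ and $\sum_iV_{ik}^2\le1/(\theta^2n)$. Put
$$
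G_{ik}=V_{ik}\xi_{ik},\qquad \sigma_k=\sum_iG_{ik},\qquad H_{ik}=G_{ik}/\sigma_k .
$$
For independent variables $\eta_i$ bounded by a constant, Hoeffding's inequality gives
$$
\Big|\sum_iV_{ik}(\eta_i-\mathbb E\eta_i)\Big|\le C\sqrt{\log r/n}, \tag{3}
$$
except with probability $r^{-A}$. Here $A$ is any prescribed constant, and $C$ depends on it. In particular, $\sigma_k=1+O(\sqrt{\log r/n})$.

Assume $\theta<1/2$ and fix $b\in(2\theta,1)$. Define
$$
\chi_0=\frac{\mathbb 1\{\xi=0\}}q,\qquad \chi_1=\frac{\mathbb 1\{\xi\ge b\}}{\Pr(\xi\ge b)},\qquad \rho=\frac{\mathbb E[\xi\chi_1]}\theta-1>1,
$$
$$
\nu(a)=\max\{w^\top a:\ \|w\|\le2,\ -\rho\le w_j\le1\text{ for all }j\}.
$$
The function $\nu$ is sublinear and satisfies $\|a\|\le\nu(a)\le2\|a\|$. It is an asymmetric version of the norm that governs the tails of Rademacher sums [17]. Our first lemma uses the classical device of Riesz products. Write $Y_-=\max(-Y,0)$.

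**Lemma 1.** *For each $\varepsilon>0$ there is $\lambda$, independent of $r$, such that for every $v\in\mathbb R^r$ the sum $Y=\sum_j\xi_jv_j$ satisfies*
$$
(1-\varepsilon)\theta\,\nu(v)\le\mathbb EY+\lambda\,\mathbb EY_- .
$$

*Proof.* Let $w$ attain $\nu(v)$. Put $f_j=1+w_j(\chi_0(\xi_j)-1)$ if $w_j\ge0$, and $f_j=1+|w_j|(\chi_1(\xi_j)-1)/\rho$ otherwise. Then
$$
f_j\ge0,\qquad \mathbb Ef_j=1,\qquad \mathbb E[\xi_jf_j]=\theta(1-w_j),\qquad \mathbb Ef_j^3\le1+Cw_j^2 .
$$
Hence $f=\prod_jf_j$ has $\mathbb Ef^3\le e^{4C}$, and
$$
\theta\nu(v)=\mathbb EY-\mathbb E[fY]\le\mathbb EY+\mathbb E[fY_-].
$$
On the event $f>t$, use $Y_-\le\mathbb EY_-+|Y-\mathbb EY|$ and the Cauchy–Schwarz inequality. This gives
$$
\mathbb E[fY_-]\le(t+1)\,\mathbb EY_-+(\mathbb Ef^3/t)^{1/2}\|v\|.
$$
Take $t$ large and $\lambda=t+1$. ∎

**Lemma 2.** *Fix $\varepsilon\in(0,1/10]$, and let $n\ge C_\varepsilon r\log r$. With probability at least $1-e^{-r}$, for every diagonal $\Gamma$ with $\|\Gamma-I\|_F\le\varepsilon$ and every $a$,*
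$$
G\Gamma a\ge0\quad\Longrightarrow\quad\mathbf 1^\top a\ge(1-5\varepsilon)\nu(a).
$$

*Proof.* Let $F(a)=\sum_i((Ga)_i)_-$. Changing $\xi_{ij}$ changes $F(a)$ by at most $V_{ij}|a_j|$. For a unit vector $a$, the bounded differences inequality therefore gives
$$
\Pr\big(\mathbb EF(a)-F(a)>t\big)\le e^{-2\theta^2nt^2}.
$$
Both $F$ and $\mathbb EF$ are $(\sqrt r/\theta)$-Lipschitz. Take $t=\varepsilon/(3\lambda)$ and a $(\theta t/\sqrt r)$-net of the sphere, of size $e^{O(r\log r)}$. With the stated probability, $\lambda\,\mathbb EF(a)\le\lambda F(a)+\varepsilon\|a\|$ for all $a$.

Suppose $Ga\ge0$, so that $F(a)=0$. Apply Lemma 1 to the vectors $v_i=(V_{ij}a_j)_j$, which satisfy $\theta\sum_iv_i=a$. By sublinearity,
$$
(1-\varepsilon)\nu(a)\le(1-\varepsilon)\theta\sum_i\nu(v_i)\le\mathbf 1^\top a+\lambda\,\mathbb EF(a)\le\mathbf 1^\top a+\varepsilon\|a\|.
$$
Thus $\mathbf 1^\top a\ge(1-2\varepsilon)\nu(a)$. Replacing $a$ by $\Gamma a$ changes $\mathbf 1^\top a$ by at most $\varepsilon\|a\|$, and $\nu(a)$ by at most $2\varepsilon\|a\|$. The claim follows. ∎

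*Proof of part (a).* Put $\rho'=\min(\rho,\sqrt2)$, and choose $\varepsilon\le1/10$ with $(1-5\varepsilon)\rho'>1$. By (3), Lemma 2 applies with $\Gamma=\operatorname{Diag}(1/\sigma_k)$, for which $G\Gamma=H$.

We also apply it to $r$ submatrices. Condition on the variables $\xi_{ik}$ in column $k$. Keep the rows with $\xi_{ik}=0$ and delete column $k$. By (3), the resulting submatrix of $G$ has conditional expected column sums $m_j=q+O(\sqrt{\log r/n})$, and the corresponding part of $V$ is $(qn/2)$-spread. Divide column $j$ by $m_j$ and use Lemma 2 with $\Gamma=\operatorname{Diag}(m_j/(q\sigma_j))$. A union bound gives
$$
Ha\ge0\quad\Longrightarrow\quad\mathbf 1^\top a_{-k}\ge\tfrac12\|a_{-k}\|\quad\text{for every }k. \tag{4}
$$

Now let $Ha\ge0$ and $a\ne0$. If $a_k\ge\|a_{-k}\|$ for some $k$, then (4) gives
$$
\mathbf 1^\top a\ge a_k+\tfrac12\|a_{-k}\|\ge\big(\|a\|^2+\tfrac14\|a_{-k}\|^2\big)^{1/2}.
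$$
This exceeds $\|a\|$ unless $a$ is a positive multiple of $e_k$. Otherwise, every $a_j$ is less than $\|a\|/\sqrt2$. Then $w=\rho'a/\|a\|$ is admissible in the definition of $\nu$, so $\mathbf 1^\top a\ge(1-5\varepsilon)\rho'\|a\|>\|a\|$. ∎

*Proof of part (b).* Choose $\eta>0$ small enough that $(\theta+\eta)/(\theta-\eta)<2(\theta-\eta)$. With high probability, every row average $m_i=\frac1{r-1}\sum_{j\ge2}\xi_{ij}$ lies in $(\theta-\eta,\theta+\eta)$, and $\sum_i\xi_{i1}\ge N(\theta-\eta)$. The vector $z$ with entries
$$
z_i=\frac{m_i}{\theta-\eta}-\xi_{i1}
$$
is then positive, lies in the range of $H$, and satisfies $\mathbf 1^\top z<\sum_i\xi_{i1}$.

Replace the first column of $H$ by $z/\mathbf 1^\top z$. The result is $HA$ with $|\det A|=\sum_i\xi_{i1}/\mathbf 1^\top z>1$. Hence $(WA^{-\top},HA)$ is feasible for (1) and has a smaller objective value. ∎

## 5. Proof of Theorem 2

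Either hypothesis implies that of Theorem 1(a), so we may use its conclusion and (4). The substitution $a\mapsto W^\top a$ changes the objective of (2) by a constant. For the analysis we therefore take $W=I$. Then $x_i$ is the $i$th row $h_i$ of $H$, $\bar x=\mathbf 1$, and $L_\natural$ averages over $e_1,\dots,e_r$. Put
$$
y=1-\|a\|^2 .
$$
Sufficient scattering says that $y\ge0$ on $\mathcal P$, with equality only at the $e_k$. We need a counterpart of this statement for feasible functionals.

**Lemma 3.** *The conclusions of Theorem 2 hold if every feasible $L$ satisfies*
$$
L(y)\ge N^{-C}\,|L(a_ja_ka_l)|\quad\text{whenever }j,k,l\text{ are not all equal}. \tag{5}
$$

*Proof.* The matrix $Z=L(aa^\top)$ is positive semidefinite, with trace $1-L(y)\le1$. By the AM–GM inequality,
$$
\log\det Z\le-r\log r-rL(y),
$$
and $L_\natural$ attains the value $-r\log r$.

Suppose $L$ is within $\varepsilon\le1$ of optimal. Then $L(y)\le\varepsilon$, and the eigenvalues $t_j$ of $rZ$ satisfy $\sum_j(t_j-1-\log t_j)\le\varepsilon$. Hence $\|rZ-I\|=O(\sqrt\varepsilon)$. Now use (5) and the identity $L(a_k^3)=Z_{kk}-\sum_{j\ne k}L(a_k^2a_j)$. All moments of degree at most three are within $N^{C}\sqrt\varepsilon$ of those of $L_\natural$. Taking $\varepsilon=0$ proves exactness.

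In the original coordinates, for any vector $g$,
$$
L_\natural(aa^\top)^{-1}L_\natural\big((g^\top a)aa^\top\big)=W\operatorname{Diag}(W^{-1}g)\,W^{-1}.
$$
This is Jennrich's diagonalization method; see [18]. The eigenvalues are distinct for $g=(1,t,\dots,t^{r-1})$ and some $t\in\{1,\dots,r^3\}$, because their pairwise differences are nonzero polynomials in $t$ of degree less than $r$. The eigenvectors are the columns of $W$, and $W\mathbf 1=\bar x$ fixes their scales.

It remains to bound the running time. For $W=I$, multiplying the valid inequalities $1\pm a_k\ge0$ shows that all feasible moments lie in $[-1,1]$. Moreover, $L$ is feasible whenever $L(1)=1$ and $L(a^\alpha p^2)\ge0$ for all monomials $a^\alpha$ and forms $p$ with $|\alpha|+2\deg p=\ell$. Averaging over the standard simplex satisfies these matrix inequalities strictly, with rational data of polynomial size. So the feasible set contains a ball of radius $2^{-\mathrm{poly}(r)}$ in the hyperplane $L(1)=1$.

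For rational $X$, the columns of $W^{-\top}$ are vertices of $\mathcal P$ and have polynomial bit length. Hence the inner and outer radii have logarithms of polynomial size in the original coordinates too. The ellipsoid method [19] finds an $\varepsilon$-optimal feasible point in time polynomial in the input length and $\log(1/\varepsilon)$. Continued fractions then recover the moments of $L_\natural$ up to degree three exactly. The final eigendecomposition is rational. ∎

### 5.1. Part (a): constant degree up to the threshold

Write $f\sqsubseteq g$ if, on the hyperplane $\mathbf 1^\top a=1$, the difference $g-f$ is a sum of polynomials $p^2\prod_th_{i_t}^\top a$ of bounded degree. Here *bounded* means bounded in terms of the law of $\xi$ alone. For a large constant $\ell$, each relation $f\sqsubseteq g$ below implies $L(f)\le L(g)$ for every feasible $L$. We use three rules.

1. Relations can be added, and can be multiplied by polynomials that are $\sqsupseteq0$ a bounded number of times. In particular, $\pm f\sqsubseteq F$ and $\pm g\sqsubseteq F'$ imply $\pm fg\sqsubseteq FF'$.
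2. Affine inequalities valid on $\mathcal P$ hold in this order, by Farkas' lemma. By Theorem 1 and (4), these include $\pm a_k\sqsubseteq1$ and $\pm(a_j-\delta_{jk})\sqsubseteq2(1-a_k)$.
3. If $\alpha\sqsubseteq f\sqsubseteq\alpha'$ and a fixed univariate polynomial $\pi$ is nonnegative on $[\alpha,\alpha']$, then $\pi(f)\sqsupseteq0$. This follows from the Markov–Lukács theorem, which writes $\pi(x)$ as a sum of squares weighted by products of $x-\alpha$ and $\alpha'-x$.

Define
$$
s=\sum_ka_k^2(1-a_k)\sqsupseteq0,\qquad Q=\sum_{j\ne k}a_j^2a_k^2\sqsupseteq0 .
$$
Since $Q=\sum_ka_k^2(1-a_k^2)-y\|a\|^2$, we have
$$
Q\sqsubseteq2s-y\|a\|^2. \tag{6}
$$
Let $f$ have bounded degree, and let $\|f\|_1$ be the sum of the absolute values of its coefficients. Then $\pm f\sqsubseteq\|f\|_1$. Telescoping each monomial and using rule 2 gives $\pm(f-f(e_k))\sqsubseteq C\|f\|_1(1-a_k)$. Multiplying by $a_k^2$ and summing, we get
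$$
f(e_1)=\dots=f(e_r)=0\quad\Longrightarrow\quad\pm\|a\|^2f\sqsubseteq C\|f\|_1\,s. \tag{7}
$$

It now suffices to prove
$$
y\sqsupseteq cs. \tag{8}
$$
Indeed, a monomial $f$ in (5) equals $yf+\|a\|^2f$. So (7) and (8) give $\pm f\sqsubseteq y+Cs\sqsubseteq Cy$.

Our certificates are averages over the rows. Let $g(a;\xi_1,\dots,\xi_r)$ be a polynomial in $a$ with bounded degree and bounded coefficients. Apply (3) to each of the $r^{O(1)}$ coefficients involved. For $n\ge r^C$, with failure probability at most $r^{-2}$,
$$
0\sqsubseteq\sum_i(h_i^\top a)\,g(a;\xi_{i1},\dots,\xi_{ir})^2=\sum_k\frac{a_k}\theta\,\mathbb E[\xi_kg^2]+\Delta(a),\qquad\|\Delta\|_1\le\frac1r. \tag{9}
$$
The main term does not depend on $V$. We use (9) for two choices of $g$.

**Step 1: a rough norm bound.** Put $u_j=1-\xi_j/\theta$, $v=\mathbb Eu_1^2>0$ and $g=1+t\sum_ja_ju_j$. On the hyperplane, the main term in (9) equals
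$$
1-(2t-t^2)v\|a\|^2-t^2\,\mathbb E[u_1^3]\sum_ka_k^3 .
$$
Since $\pm\sum_ka_k^3\sqsubseteq\|a\|^2$, a small constant $t>0$ gives $0\sqsubseteq2-tv\|a\|^2$. Thus $\|a\|^2\sqsubseteq C_0$ for a constant $C_0\ge1$.

**Step 2: reweighting one coordinate.** The threshold enters through the next lemma.

**Lemma 4.** *There are $\kappa\in(0,1]$ and a polynomial $\varphi(x,\xi)$ in $x$, with bounded coefficients, for which the following holds. Put*
$$
\beta(x)=\mathbb E\varphi^2,\qquad\gamma(x)=\mathbb E[\xi(1+\varphi)^2]/\theta,\qquad\tau(x)=x^2+\kappa x^2(1-x).
$$
*Then $\mathbb E\varphi=0$, $\varphi(0,\cdot)=0$, $\gamma(1)=0$, and*
$$
x\gamma(x)\le(1+\beta(x))(x-\tau(x))\qquad\text{on }[-1,1]. \tag{10}
$$

*Proof.* Let $\omega=\mathbb 1\{\xi>0\}+\mathbb 1\{\xi\ge b\}$. For $t\ge0$, with $0^0=1$, put
$$
m(t)=\frac{\mathbb E[\xi t^{2\omega}]}{\theta\,\mathbb E[t^{2\omega}]}.
$$
Then $m(t)=O(t^2)$ near $0$, $m(1)=1$, and $m(\infty)\ge b/\theta>2$. For $t>0$, the derivative $m'(t)$ is a positive multiple of the covariance of $\xi$ and $\omega$ under the law reweighted by $t^{2\omega}$. This covariance is positive, since $\omega$ is a nonconstant nondecreasing function of $\xi$.

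Choose $t_1$ with $m(t_1)>2$. The ratio $\log m(t)/\log t$, extended by $m'(1)$ at $t=1$, is positive and continuous on $(0,t_1]$, with lower limit at least $2$ at $0$. So it exceeds $1/\alpha$ on this interval for some positive integer $\alpha$. Consequently,
$$
m(t)<t^{1/\alpha}\text{ on }(0,1),\qquad m(t)>t^{1/\alpha}\text{ on }(1,2^\alpha],\qquad\alpha m'(1)>1.
$$

First set $t=(1-x)^\alpha$ and $\varphi=t^\omega/\mathbb E[t^\omega]-1$. Then $\gamma/(1+\beta)=m(t)$. It follows that
$$
\psi(x)=\frac{1-x-\gamma(x)/(1+\beta(x))}{x(1-x)}
$$
extends to a positive continuous function on $[-1,1]$, with $\psi(0)=\alpha m'(1)-1$ and $\psi(1)=1$. Inequality (10) holds as soon as $\psi\ge\kappa$.

To make $\varphi$ a polynomial, replace its two branches $\omega=1,2$ by $C^1$-close polynomials with the same values at $x=0$ and $x=1$. Define the branch $\omega=0$ by requiring $\mathbb E\varphi=0$. The numerator of $\psi$ changes by a $C^1$-small function that vanishes at $0$ and $1$. Hence $\psi$ stays bounded below by a positive constant. ∎

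On $[-1,1]$ we have $0\le\tau(x)\le3x^2$ and $0\le\beta(x)\le Bx^2$ for a constant $B$.

**Step 3: a truncated product.** Fix $\varepsilon=\min\{\kappa/8,\,1/(4C_0)\}$, and choose $d\ge2$ with $3B^dC_0^{d-1}/d!\le\varepsilon$. Apply (9) to
$$
g=\sum_{|S|\le d}\ \prod_{j\in S}\varphi(a_j,\xi_j).
$$
Its coefficients are bounded, because each monomial determines $S$. We have $g(e_k)=1+\varphi(1,\xi_k)$, so $\gamma(1)=0$ gives $\xi_kg(e_k)=0$ almost surely. Both sums in (9) therefore vanish at each $e_k$, and so does $\Delta$.

Write $\beta_S=\prod_{j\in S}\beta(a_j)$ and
$$
\Lambda=\sum_{|S|\le d}\beta_S,\qquad\Lambda_k=\sum_{|S|<d,\ k\notin S}\beta_S,\qquad\Lambda_k'=\sum_{|S|=d,\ k\notin S}\beta_S .
$$
Then $\Lambda=(1+\beta(a_k))\Lambda_k+\Lambda_k'$. Products of the $\varphi$'s over distinct sets are orthogonal, so $\mathbb E[\xi_kg^2]/\theta=\gamma(a_k)\Lambda_k+\Lambda_k'$. By (10),
$$
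\frac{a_k}\theta\,\mathbb E[\xi_kg^2]\sqsubseteq(a_k-\tau(a_k))\Lambda+\tau(a_k)\Lambda_k'.
$$
Step 1 gives $1\sqsubseteq\Lambda\sqsubseteq e^{BC_0}$ and $\Lambda_k'\sqsubseteq B^dC_0^{d-1}\|a_{-k}\|^2/d!$. Summing over $k$ and using (9), we obtain
$$
0\sqsubseteq\Lambda(y-\kappa s)+\varepsilon Q+\Delta .
$$
By (7), $\Delta=y\Delta+\|a\|^2\Delta\sqsubseteq y\Delta+\varepsilon s$ for large $r$. Together with (6), this yields
$$
yR\sqsupseteq\frac\kappa2s,\qquad\text{where}\quad R=\Lambda-\varepsilon\|a\|^2+\Delta,\qquad\tfrac12\sqsubseteq R\sqsubseteq C_1. \tag{11}
$$

**Step 4: removing the factor $R$.** Division is not one of our rules, so we proceed indirectly. Put $\Omega=1-R/C_1$, so that $0\sqsubseteq\Omega\sqsubseteq1-1/(2C_1)$. For any constant $m$,
$$
y=y\Omega^m+\frac{yR}{C_1}\sum_{j<m}\Omega^j\ \sqsupseteq\ -C_0\Big(1-\frac1{2C_1}\Big)^m .
$$
Hence $y\sqsupseteq-\delta$ for every constant $\delta>0$.

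Next write $R=R_0+yR_1+U$, where
$$
R_0=1+\beta(1)-\varepsilon\ge\tfrac78,\qquad R_1=\varepsilon-\beta(1)+\Delta\sqsubseteq1,
$$
$$
U=\sum_k\big(\beta(a_k)-\beta(1)a_k^2\big)+\sum_{2\le|S|\le d}\beta_S+\|a\|^2\Delta .
$$
The polynomial $\beta(x)-\beta(1)x^2$ is divisible by $x^2(1-x)$. The middle sum lies between $0$ and $B^2Q\Lambda$ in our order. The last term is controlled by (7). Thus $\pm U\sqsubseteq C(s+Q)$. Since $s+Q\sqsubseteq C$, relation (6) gives
$$
U^2\sqsubseteq C_2(s+Q)\sqsubseteq C_2(3s-y+y^2).
$$
Insert $yU\sqsubseteq\eta U^2+y^2/(4\eta)$ into (11), with $\eta=\kappa/(12C_2)$. This gives
$$
\frac\kappa4s\sqsubseteq\Big(R_0-\frac\kappa{12}\Big)y+\Big(2+\frac1{4\eta}\Big)y^2 .
$$
So $y+\lambda y^2\sqsupseteq cs$ for constants $\lambda,c>0$.

Finally, take $\delta=1/(4\lambda)$, so that $-\delta\sqsubseteq y\sqsubseteq1$. Let $\pi_1$ be a polynomial uniformly close to $-2\lambda/(1+2\lambda x)$ on $[-\delta,1]$, and put $\pi(x)=1+x\pi_1(x)$. On this interval, $\pi$ is bounded below by a positive constant. Also,
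$$
x-\pi(x)(x+\lambda x^2)=-x^2\big[\lambda+\pi_1(x)(1+\lambda x)\big]\ge0,
$$
because the bracket is close to $-\lambda/(1+2\lambda x)$. By rule 3,
$$
y\sqsupseteq\pi(y)(y+\lambda y^2)\sqsupseteq c's .
$$
This is (8), and part (a) follows. ∎

### 5.2. Part (b): degree three

Let $L$ be feasible. Put $T_k=L(a_kaa^\top)$, and let $D_i$ be the diagonal matrix with entries $\mathbb 1\{\xi_{ij}=0\}$. The constraints of (2) imply
$$
Y_i:=D_i\Big(\sum_kH_{ik}T_k\Big)D_i\succeq0 .
$$
Let $\mathcal S$ be the space of $r$-tuples $E=(E_k)$ of symmetric matrices in which $E_k$ has zero $k$th row and column. For a tuple $R=(R_1,\dots,R_N)$ of symmetric matrices, define $\mathcal A(R)\in\mathcal S$ by $\mathcal A(R)_k=\sum_iG_{ik}D_iR_iD_i$. Then
$$
\sum_i\langle R_i,Y_i\rangle=\sum_k\langle\mathcal A(R)_k,T_k\rangle/\sigma_k. \tag{12}
$$
Let $J=I+\mathbf 1\mathbf 1^\top$, and let $J_k$ be $J$ with its $k$th row and column set to zero. The identity behind the proof is
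$$
\sum_k\langle J_k,T_k\rangle=L\Big(\sum_ka_k\big(\|a_{-k}\|^2+(1-a_k)^2\big)\Big)=L(y). \tag{13}
$$
We therefore seek positive definite matrices that $\mathcal A$ maps to $(\sigma_kJ_k)_k$.

Write $\|A\|_J=\|J^{-1/2}AJ^{-1/2}\|$, and take the maximum over members for tuples. Each entry of $A$ is at most $2\|A\|_J$ in absolute value. Hence the map
$$
\Psi(A)=\mathbb E[D_iAD_i]=q^2A+q(1-q)\operatorname{Diag}(A)
$$
and its inverse are bounded in this norm. Both preserve zero rows and columns.

We use the matrix Bernstein inequality [20]. It states that independent, centered, symmetric $r\times r$ matrices with $\|X_i\|\le b_0$ and $\|\sum_i\mathbb EX_i^2\|\le v_0$ satisfy
$$
\Pr\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le2r\exp\Big(-\frac{t^2}{2v_0+2b_0t/3}\Big).
$$
It has the following consequence. Suppose that each $R_i$ depends only on row $i$, and that always $\|R\|_J\le\varrho$. Then, with probability at least $1-N^{-20}$,
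$$
\|\mathcal A(R)-\mathbb E\mathcal A(R)\|_J\le C\varrho\sqrt{r\log N/n}. \tag{14}
$$
To see this, put $M_i=J^{1/2}D_iJ^{-1/2}$. Then $\|M_i\|^2\le r+1$, and $\mathbb E[M_i^\top M_i]\preceq I$ because $\Psi(J)\preceq J$. The summands to be controlled are $G_{ik}M_i^\top(J^{-1/2}R_iJ^{-1/2})M_i$. After centering, they admit $b_0=C\varrho r/n$ and $v_0=C\varrho^2r/n$.

The next lemma adapts the golfing scheme of Gross [21]. Let $m=\lceil\log_2(8r^6)\rceil$. Fix a partition of the rows into $2m$ batches, each with $\theta\sum_{i\in\text{batch}}V_{ik}\ge1/(4m)$ for all $k$. A random assignment has this property with positive probability, by the Chernoff bound. Group the batches into two halves of $m$ batches each.

**Lemma 5.** *Fix a half and a tuple $E\in\mathcal S$. With probability at least $1-N^{-5}$ over the rows of that half, there is an $R$ supported on it such that*
$$
\mathcal A(R)=E,\qquad\|R\|_J\le Cm\sqrt{r\log N}\,\|E\|_J .
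$$

*Proof.* For batch $j$, let $\mu_l=\theta\sum_{i\in\text{batch}}V_{il}$ and $u_{il}=1-\mathbb 1\{\xi_{il}=0\}/q$. Define a linear map $\mathcal B_j$ by
$$
(\mathcal B_jE)_i=\sum_lu_{il}\Psi^{-1}(E_l)/\mu_l
$$
for $i$ in the batch, and by zero elsewhere.

We claim that $\mathbb E[\mathcal A\mathcal B_jE]=E$. In component $k$, the term $l=k$ has mean $E_k$, because $G_{ik}u_{ik}=G_{ik}$ and $D_i\Psi^{-1}(E_k)D_i$ does not involve $\xi_{ik}$. A term with $l\ne k$ has mean zero, because the centered variable $u_{il}$ is its only factor that involves $\xi_{il}$.

Let $\|E\|_J=1$. We always have $\|(\mathcal B_jE)_i\|_J\le Cmr$. Except with probability $N^{-20}$, this norm is at most $\varrho=Cm\sqrt{r\log N}$. This follows from matrix Bernstein if $\log N\le r$, and from the deterministic bound otherwise.

Set each $(\mathcal B_jE)_i$ to zero when its norm exceeds $\varrho$. This changes $\mathbb E[\mathcal A\mathcal B_jE]$ by at most $Cmr^2N^{-20}$, and allows us to use (14). Since $n\ge Cr^2\log^4N$, we conclude that for each fixed $E$, with probability at least $1-N^{-18}$,
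$$
\|\mathcal B_jE\|_J\le\varrho\|E\|_J,\qquad\|E-\mathcal A\mathcal B_jE\|_J\le\tfrac12\|E\|_J .
$$

Put $\mathcal Q_0=I$, $\mathcal Q_j=(I-\mathcal A\mathcal B_j)\mathcal Q_{j-1}$ and $\mathcal B=\sum_{j=1}^m\mathcal B_j\mathcal Q_{j-1}$. Then $\mathcal A\mathcal B=I-\mathcal Q_m$. The batches are disjoint and independent. So for each fixed $E$, except with probability $mN^{-18}$,
$$
\|\mathcal Q_mE\|_J\le2^{-m}\|E\|_J,\qquad\|\mathcal BE\|_J\le\varrho\|E\|_J .
$$
Apply this to the given $E$ and to all *elementary* tuples. These have a single nonzero member $(e_je_l^\top+e_le_j^\top)/2$, in a position $k\notin\{j,l\}$, and have norm at most one. Any tuple of norm one is a combination of at most $r^3$ of them, with coefficients at most $2$ in absolute value. The operator norms therefore satisfy $\|\mathcal Q_m\|\le1/(4r^3)$ and $\|\mathcal B\|\le2r^3\varrho$. Thus
$$
R=\mathcal B(I-\mathcal Q_m)^{-1}E=\mathcal BE+\mathcal B\mathcal Q_m(I-\mathcal Q_m)^{-1}E
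$$
solves $\mathcal A(R)=E$, with $\|R\|_J\le2\varrho\|E\|_J$. ∎

To finish the proof of part (b), set
$$
K=\Psi^{-1}(J)=q^{-2}\big(\mathbf 1\mathbf 1^\top+(2q-1)I\big)\succeq(2q-1)J .
$$
This matrix is positive definite because $q>1/2$. The tuple
$$
E=\mathcal A(K,\dots,K)-(\sigma_kJ_k)_k,\qquad E_k=\sum_iG_{ik}(D_iKD_i-J_k),
$$
is a sum of centered contributions from the rows. By (3), (14) and $\|J_k\|_J\le3$, the contribution of each half has norm at most $C\sqrt{r\log N/n}$.

Represent each contribution by Lemma 5, using the other half, which is independent of it. We obtain $\mathcal A(R)=E$ with
$$
\|R\|_J\le Cmr\log N/\sqrt n\le q-\tfrac12 .
$$
By (12) and (13), every feasible $L$ satisfies
$$
L(y)=\sum_i\langle K-R_i,Y_i\rangle\ge\big(q-\tfrac12\big)\sum_i\langle J,Y_i\rangle .
$$
Applying Lemma 5 and (12) to the elementary tuples also gives
$$
|L(a_ka_ja_l)|\le Cm\sqrt{r\log N}\sum_i\langle J,Y_i\rangle\qquad\text{for }k\notin\{j,l\}.
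$$
Every monomial in (5) has this form. So (5) holds, and the proof is complete. ∎

As a remark, both certificates are linear in the rows of $H$, with multipliers built from the $\xi_{ik}$. In expectation, they therefore see $V$ only through its column sums. The column normalization introduced in [4] fixes exactly these sums, which is why no assumption on the correlations in $V$ is needed.

## 6. Discussion

Program (2) certifies its own output. Any feasible pair $(W',H')$ for (1) gives a feasible functional, by averaging over the columns of $W'^{-\top}$. Its objective value is $-r\log r-\log\det(W'^\top W')$. If a factorization attains the optimal value of (2), it is therefore a global minimizer of (1), whether or not the data follow our model.

The results have several limits. The degree and the exponent in Theorem 2(a) are not optimized and may be very large, so the cubic program is the natural candidate for computation. We have not treated additive noise or the boundary case $\theta=1/2$. Theorem 1(b) concerns criterion (1), and other criteria may succeed above the threshold.

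In summary, determinant-based NMF of semi-random factors has a sharp threshold at $\mathbb E\xi=1/2$. Below it, a nearly linear effective sample size gives identifiability, and a polynomial one makes the nonconvex criterion exactly solvable by convex optimization.
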